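# A TOPOLOGICAL OBSTRUCTION TO REGULAR PRE-INVEX REFORMULATION OF INVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

We ask whether the solutions of a smooth invex problem can always be recovered, by a continuous map, from those of a pre-invex problem. The latter may have any solid ordering cone and any closed convex feasible set in a Banach space. Its scalarisations are required to be locally Lipschitz and Clarke regular and to attain their minima, and its weak minima to form a compact set. We show that the answer is negative. There are a coercive $C^\infty$ invex function on $\mathbb R^3$, and a probability measure on its set $Z$ of minimisers, such that every continuous image in $Z$ of such a set of weak minima has measure zero. Hence even countably many of these problems cannot produce all of $Z$. Versions for compact sets of strong minima and, in finite dimensions, for bounded sets of proper minima are also given.

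## 1. INTRODUCTION

Cone-pre-invex maps were introduced by Weir and Jeyakumar [14] as a substitute for cone-convex maps. Coladas, Li and Wang [3] combined pre-invexity with Clarke regularity and characterised the weak, strong and proper minima of a vector problem over a convex subset of a Banach space. Their sufficient conditions rest on the fact that a regular pre-invex function is invex [3, Lemma 2.6]. For a fixed kernel, the converse fails in general [12] and holds under an additional condition [11].

Smooth invexity survives a smooth change of variables, whereas pre-invexity refers to straight segments. One may therefore suspect that the difference lies only in the formulation of the problem. Two known results point in this direction.

- A smooth coercive invex function on $\mathbb R^n$, $n\ne4,5$, with a single minimiser becomes a convex quadratic after a homeomorphism [5, Proposition 1].
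- A smooth function on $\mathbb R^n$ satisfying the global Polyak–Łojasiewicz inequality becomes a convex quadratic after one variable is added and a diffeomorphism is applied [1, Corollary 1.9].

We ask for much less. *Is the solution set of every smooth coercive invex problem a continuous image of the compact solution set of some regular pre-invex problem?* The new problem may have more variables, more objectives and convex constraints. We require its scalarisations to attain their minima, which is automatic if there is one objective or if there are finitely many variables.

We prove that the answer is no, already for an invex function of three variables. The closest earlier results that we know are connectedness theorems, for cone-convex problems [8] and for invex functions increasing at infinity [13, Theorem 2]. Properties of that kind cannot decide the question. Our set $Z$ is a decreasing intersection of smooth balls, so it has the shape, and hence the Čech cohomology, of a point. Nor is path connectedness a usable test, since even cone-convex problems can fail it (Example 7.4). The obstruction comes instead from a continuation property of regular pre-invex problems.

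Several ideas are borrowed. Continuation across successive level sets is a form of the monodromy argument of complex analysis; compare [10]. Excluding a continuous surjection by a tower of double covers goes back to work on the solenoid by Fort [4]; see also [7]. Our tower consists of backward orbits of $4u(1-u)$. On $[0,1]$ these orbits form Knaster's continuum, and spaces of complex backward orbits are studied in [9].

Section 2 contains definitions and lemmas. The continuation theorem is proved in Section 3, and $Z$ is constructed in Section 4. Section 5 treats weak minima and Section 6 treats strong and proper minima. Section 7 gives examples concerning the hypotheses.

## 2. PRELIMINARIES

Let $X$ be a real Banach space and $\Omega\subset X$ a nonempty closed convex set. Let $Y$ be a real Hausdorff locally convex space and $K\ne Y$ a closed convex cone with $\operatorname{int}K\ne\emptyset$. The dual cone $K^+$ carries the weak\* topology, and $K^{s+}$ consists of the functionals that are positive on $K\setminus\{0\}$. For $f:X\to Y$, consider

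$$\text{(VP)}\qquad \text{V-minimise } f(x)\quad\text{subject to } x\in\Omega .$$

A point $\bar x\in\Omega$ is a *weak minimum* if $f(\bar x)-f(x)\notin\operatorname{int}K$ for all $x\in\Omega$, and a *strong minimum* if $f(x)-f(\bar x)\in K$ for all $x\in\Omega$. It is a (Benson) *proper minimum* if the closed cone generated by $f(\Omega)+K-f(\bar x)$ meets $-K$ only at $0$.

A locally Lipschitz function $h$ is *regular* at $x$ if each directional derivative $h'(x;d)$ exists and equals Clarke's derivative $h^\circ(x;d)$; see [2]. A differentiable $h$ on $\mathbb R^n$ is *invex* if $h(y)-h(x)\ge\langle\nabla h(x),\eta(y,x)\rangle$ for some map $\eta$ and all $x,y$. Equivalently, each of its stationary points is a global minimiser.

**DEFINITION 2.1:** (VP) is a *regular pre-invex problem* if $k^*f$ is locally Lipschitz and regular on $\Omega$ for each $k^*\in K^+$, and there is a map $\eta:\Omega\times\Omega\to X$ such that, for $x,y\in\Omega$ and $\lambda\in[0,1]$, we have $x+\lambda\eta(y,x)\in\Omega$ and

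$$\lambda f(y)+(1-\lambda)f(x)-f(x+\lambda\eta(y,x))\in K. \tag{2.1}$$

No continuity is required of $\eta$. In Sections 2, 3, 5 and 6, (VP) is always a regular pre-invex problem.

For $k^*\in K^+$, let $S(k^*)$ be the set of minimisers of $k^*f$ over $\Omega$. For $B\subset K^+$, put $S(B)=\bigcup_{k^*\in B}S(k^*)$.

**DEFINITION 2.2:** A nonempty weak\* compact convex set $B\subset K^+$ is *admissible* if $S(k^*)\ne\emptyset$ for every $k^*\in B$ and $S(B)$ is norm compact.

**LEMMA 2.1.** *If $B\subset K^+$ is weak\* compact and convex and $C\subset\Omega$ is compact, then $(k^*,x)\mapsto k^*f(x)$ is continuous on $B\times C$.*

**PROOF:** The Lipschitz constant $L(k^*)$ of $k^*f$ on $C$ is finite and lower semicontinuous in $k^*$. By Baire's theorem, $L\le l$ on some nonempty relatively open set $V\subset B$. Fix $k_0^*\in V$. By compactness there is $t\in(0,1)$ with $(1-t)k_0^*+tB\subset V$, and so $L\le 2l/t$ on $B$. This uniform bound and continuity in $k^*$ give the conclusion. □

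**LEMMA 2.2.** *Let $\dim X<\infty$ and let $B\subset K^+$ be weak\* compact and convex. If $S(B)$ is nonempty and bounded, then $B$ is admissible.*

**PROOF:** Choose $R$ with $\|x\|\le R-1$ on $S(B)$, and put $\Omega_R=\{x\in\Omega:\|x\|\le R\}$. By Lemma 2.1, the pairs $(k^*,x)\in B\times\Omega_R$ for which $x$ minimises $k^*f$ over $\Omega_R$ form a compact set.

Consider such a pair. If $S(k^*)\ne\emptyset$, then $x\in S(k^*)$ and $\|x\|\le R-1$. If $S(k^*)=\emptyset$, then $\|x\|=R$, because by (2.1) a local minimiser over $\Omega$ is global. Thus the weights of these two kinds form disjoint closed subsets of the connected set $B$. The second subset must be empty, and then $S(B)$ is the projection of a compact set. □

For an admissible $B$, let $C$ be the closed convex hull of $S(B)$, which is a compact subset of $\Omega$. Define

$$g(k^*,x)=k^*f(x)-\min_C k^*f,\qquad (k^*,x)\in B\times C. \tag{2.2}$$

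This function is continuous and nonnegative, and it vanishes exactly when $x\in S(k^*)$. We call $s\in S(k^*)$ a *target* of $(k^*,x)$ if

$$g(k^*,x+\lambda(s-x))\le(1-\lambda)g(k^*,x),\qquad 0\le\lambda\le1. \tag{2.3}$$

**LEMMA 2.3.** *Let $B$ be admissible and $(k^*,x)\in B\times C$.*

1. *The pair $(k^*,x)$ has a target.*
2. *If $s$ is a target and $g(k^*,x)>0$, there is $\delta\in(0,1)$ such that*
$$g(k^*,y+\lambda(s-y))\le g(k^*,y)\quad\text{for } y\in C,\ \|y-x\|<\delta,\ 0\le\lambda\le\delta. \tag{2.4}$$

**PROOF:** For (1), take $y\in S(k^*)$, put $s=x+\eta(y,x)$ and apply $k^*$ to (2.1). The case $\lambda=1$ gives $s\in S(k^*)$, and the general case gives (2.3).

For (2), write $h=k^*f$. Regularity and (2.3) give $h^\circ(x;s-x)\le-g(k^*,x)<0$. Let $l$ be a Lipschitz constant of $h$ near $x$. For $y$ near $x$ and small $\lambda>0$,

$$\frac{h(y+\lambda(s-y))-h(y)}{\lambda}\le\frac{h(y+\lambda(s-x))-h(y)}{\lambda}+l\|y-x\|.$$

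The upper limit of the right side, as $y\to x$ and $\lambda\downarrow0$, is $h^\circ(x;s-x)$. This proves (2.4). □

Let $q:N\to M$ be a local homeomorphism of metric spaces, not necessarily a covering, and let $v:C\to M$ be continuous. A *lift* over $A\subset C$ is a continuous map $\sigma:A\to N$ with $q\circ\sigma=v$ on $A$.

**LEMMA 2.4.**

1. *Two lifts over $A$ agree on a relatively open and closed subset of $A$.*
2. *A lift over a compact set $A$ extends to a lift over a neighbourhood of $A$ in $C$.*

**PROOF:** Part (1) follows from continuity and the local injectivity of $q$.

For (2), let $N'=\{(x,w)\in C\times N:v(x)=q(w)\}$. The projection $N'\to C$ is a local homeomorphism, so the pairs of distinct points with the same projection form a closed subset of $N'\times N'$. The graph of the given lift is compact and contains no such pair. Hence some open neighbourhood of the graph contains none. Inverting the projection on this neighbourhood gives the extension. □

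## 3. CONTINUATION FROM THE SOLUTION SET

The neighbourhood in Lemma 2.4(2) depends on the lift. We now show that lifts which can be continued along segments extend to a common domain.

**THEOREM 3.1.** *Let $B$ be admissible and let $U$ be an open neighbourhood of $S(B)$ in $C$. Choose $c>0$ so small that*

$$O=\{(k^*,x)\in B\times C:g(k^*,x)<c\}\subset B\times U. \tag{3.1}$$

*Let $q$ and $v$ be as above, and let $\sigma$ be a lift over $S(B)$. Suppose that over every segment $[s,x]\subset U$ with $s\in S(B)$ there is a lift taking the value $\sigma(s)$ at $s$. Then there is a continuous map $\hat\sigma:O\to N$ such that*

$$q(\hat\sigma(k^*,x))=v(x),\qquad \hat\sigma(k^*,s)=\sigma(s)\ \text{ for } s\in S(k^*). \tag{3.2}$$

**PROOF:** First fix $k^*\in B$ and put $O_a=\{x\in C:g(k^*,x)<a\}$. Each point of $O_a$ is joined to a target by a segment in $O_a$. By Lemma 2.4, the restriction of $\sigma$ to $S(k^*)$ therefore has at most one extension to a lift over $O_a$, and it has one for small $a>0$. Hence there is a largest $a\le c$ for which an extension $\sigma_{k^*}$ exists.

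Suppose that $a<c$. Let $g(k^*,x)=a$ and let $s$ be a target of $(k^*,x)$. Then $[s,x]\subset U$ and $[s,x)\subset O_a$. By the hypothesis and Lemma 2.4(2), there is a lift $\rho$ over a convex neighbourhood $V$ of $[s,x]$ in $C$ with $\rho(s)=\sigma(s)$.

Take $\delta$ from Lemma 2.3. By Lemma 2.4(1), $\rho$ and $\sigma_{k^*}$ agree on $[s,x)$, and hence near $x+\delta(s-x)$. If $y\in O_a$ is close enough to $x$, then by (2.4) the segment from $y$ to $y+\delta(s-y)$ lies in $V\cap O_a$. It ends at a point where the two lifts agree, so $\rho(y)=\sigma_{k^*}(y)$.

Thus every point of the level set $\{g(k^*,\cdot)=a\}$ has an open neighbourhood carrying a lift that agrees with $\sigma_{k^*}$ wherever both are defined. By (2.3), $O_a$ is dense in the compact set $\{g(k^*,\cdot)\le a\}$, so these lifts fit together over that set. Lemma 2.4(2) extends the resulting lift to a neighbourhood, which contains $O_{a'}$ for some $a'>a$. This contradiction shows that $a=c$.

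Put $\hat\sigma(k^*,x)=\sigma_{k^*}(x)$. Only continuity remains to be proved. Let $(k^*_\alpha,x_\alpha)\to(k^*,x)$ be any convergent net in $O$. It suffices to find a subnet along which the values of $\hat\sigma$ converge to $\hat\sigma(k^*,x)$.

Choose targets $s_\alpha$ and pass to a subnet with $s_\alpha\to s$. Since $g$ is continuous, $s$ is a target of $(k^*,x)$. Hence $[s_\alpha,x_\alpha]$ eventually lies in the open domain of $\sigma_{k^*}$. The lifts $\sigma_{k^*}$ and $\sigma$ agree at $s$, and so at all nearby points of $S(B)$. Therefore, eventually,

$$\sigma_{k^*}(s_\alpha)=\sigma(s_\alpha)=\sigma_{k_\alpha^*}(s_\alpha).$$

By Lemma 2.4(1), $\sigma_{k^*}$ and $\sigma_{k_\alpha^*}$ then agree on $[s_\alpha,x_\alpha]$. Consequently $\sigma_{k_\alpha^*}(x_\alpha)=\sigma_{k^*}(x_\alpha)\to\sigma_{k^*}(x)$. □

The set $O$ does not depend on $q$ or $\sigma$. We shall apply the theorem to infinitely many lifts with the same $O$.

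## 4. AN INVEX PROBLEM

We construct $Z$ and its measure in two propositions, and then obtain the invex function.

Write points of $\mathbb R^3$ as $(z,t)\in\mathbb C\times\mathbb R$. Put $G=\mathbb C\setminus[1,\infty)$ and

$$T(u)=4u(1-u),\qquad \tau(u)=\tfrac12\bigl(1-\sqrt{1-u}\bigr)\quad(u\in G), \tag{4.1}$$

with the principal square root. Superscripts on these maps denote iterates. We have $\operatorname{Re}\tau<1/2$, so $\tau(G)\subset G$, and $\tau(0)=0$. Each $u\in G$ has the two distinct preimages $\tau(u)$ and $1-\tau(u)$ under $T$. The only critical value of $T$ is $1$, and $T(1)=T(0)=0$. Hence $T^j$ is a covering over $\mathbb C\setminus\{0,1\}$.

Let $\Delta=\{z:|z|\le1/2\}$, and let $E$ be the closure of the graph over $\Delta$ of

$$\omega(z)=\begin{cases}0,&|z|\le1/4,\\[2pt] \sin\dfrac1{|z|-1/4},&1/4<|z|\le1/2.\end{cases} \tag{4.2}$$

The set $E$ is compact and connected. As for the topologist's sine curve, no path in $E$ joins $\{|z|\le1/4\}$ to $\{|z|>1/4\}$.

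Every neighbourhood of $E$ contains a *slab*

$$\{(z,t):z\in\Delta,\ \alpha(z)\le t\le\beta(z)\}, \tag{4.3}$$

where $\alpha,\beta$ are smooth on $\mathbb C$ and $\alpha(z)<t<\beta(z)$ on $E$. Indeed, the vertical sections of $E$ are points or segments, so constant functions work locally, and a partition of unity combines them.

By a *ball* we mean a smoothly embedded closed three-dimensional ball. Let $p$ be the point of $E$ over $z=1/2$.

**PROPOSITION 4.1.** *There are balls $D_j$, $j\ge0$, with $D_0$ round and $E\subset D_{j+1}\subset\operatorname{int}D_j$, and continuous functions $u_j:D_j\to\mathbb C$, with the following properties.*

1. *$u_0=z$, and $T\circ u_{j+1}=u_j\ne1$ on $D_{j+1}$.*
2. *$u_j=\tau^j(z)$ on a neighbourhood of $E$.*
3. *Some loop $\ell_j$ in $\operatorname{int}D_j\cap\{|z|\ge1/2\}$, based at $p$, is mapped by $1-u_j$ to a loop in $\mathbb C\setminus\{0\}$ of winding number one.*
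4. *For $j\ge1$, the function $u_j$ takes the value $1$. Moreover, $D_j$ has volume less than $1/j$ and lies within distance $1/j$ of $E\cup\{|z|\ge1/2\}$.*

**PROOF:** Let $D_0$ have centre $0$ and radius $3$, and let $\ell_0$ be the horizontal circle $|z-1|=1/2$ through $p$.

Suppose that stage $j$ is complete. Choose a slab (4.3) that lies in $\operatorname{int}D_j$, in the neighbourhood of (2), and within $1/(2j+2)$ of $E$. Let $E'$ be the graph of $\beta$ over $\Delta$. It is a smooth disc disjoint from $E$. Let $p'$ be its point over $z=1/2$.

Follow $\ell_j$ and then the vertical segment from $p$ to $p'$, on which $u_j$ is constant. Push this path slightly away from the axis $z=0$, keeping its ends fixed, and put it in general position. We obtain a smooth simple arc $J$ from $p$ to $p'$ in $\operatorname{int}D_j\cap\{u_j\ne1\}$, along which $\arg(1-u_j)$ increases by $2\pi$. We arrange that $J$ is horizontal and radial near its ends, and that it lies in $\{|z|>1/2\}$ apart from $p$ and $p'$.

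The compact set $F=E\cup J\cup E'$ has arbitrarily small neighbourhoods that are balls. To see this, enclose $E$ and $E'$ in disjoint thin slabs and prolong these over $|z|\le1/2+\varepsilon$. Each is diffeomorphic to a solid cylinder, and for small $\varepsilon$ it meets $J$ only in an end segment. Join the two by a thin tube along the rest of $J$ and round the corners.

The set $F$ has volume zero, and $u_j\ne1$ on it. We can therefore choose such a ball $D_{j+1}\subset\operatorname{int}D_j$ on which $u_j\ne1$ and which satisfies the volume and distance bounds in (4).

Since $D_{j+1}$ is simply connected, $1-u_j$ has a continuous square root $w$ on it that is principal at $p$. Put $u_{j+1}=(1-w)/2$. Then (1) holds, and (2) follows because $E$ is connected. By the choice of $J$, the root $w$ is the negative of the principal root at $p'$, and hence on all of $E'$. Thus

$$u_{j+1}=1-\tau^{j+1}(z)\quad\text{on }E'. \tag{4.4}$$

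In particular $u_{j+1}=1$ at the point of $E'$ over $z=0$, which completes (4).

Let $\ell_{j+1}$ run along $J$, once anticlockwise round the rim of $E'$, and back along $J$. The equality $u_{j+1}=1$ forces $z=T^{j+1}(1)=0$, so it does not occur on this loop. The holomorphic function $\tau^{j+1}$ is injective and vanishes at $0$. By (4.4), the winding number in (3) is one. □

Define

$$Z=\bigcap_{j\ge0}D_j. \tag{4.5}$$

This continuum contains a disc and has no interior, so its dimension is two. Proposition 4.1 gives

$$E\subset Z,\qquad Z\cap\{|z|<1/2\}\subset E,\qquad z\ne1\ \text{ on }Z. \tag{4.6}$$

It follows that

$$\text{no path in } Z \text{ joins } \{z=0\} \text{ to } \{|z|\ge1/2\}. \tag{4.7}$$

Next define a continuous function $\theta:\mathbb C\to[0,1]$ by $\cos\pi\theta(u)=|1-u|-|u|$. Then $\theta(0)=0$ and $\theta=1$ on $[1,\infty)$. Every $u$ can be written as $\sin^2(a+ib)$ with $a,b$ real. In this notation $|1-u|-|u|=\cos2a$ and $T(u)=\sin^2(2a+2ib)$. Hence

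$$\theta\circ T=\Lambda\circ\theta,\qquad\text{where }\Lambda(\xi)=1-|1-2\xi|. \tag{4.8}$$

**PROPOSITION 4.2.** *There is a Borel probability measure $\mu$ on $Z$ whose image under $\theta\circ u_j$ is Lebesgue measure on $[0,1]$ for every $j\ge0$.*

**PROOF:** We first show that $\theta\circ u_j$ maps $Z$ onto $[0,1]$. It vanishes at the origin and $Z$ is connected, so it suffices to exclude $u_j(Z)\subset G$.

If that inclusion held, then $u_j(D_m)\subset G$ for some $m>j$. At each point of $D_m$, the value of $u_{j+1}$ would be $\tau(u_j)$ or $1-\tau(u_j)$. The first alternative holds on $E$, and by connectedness it would hold throughout $D_m$. Repeating the argument gives $u_m(D_m)\subset G$, contrary to Proposition 4.1(4).

Let $P_j$ be the set of Borel probability measures on $Z$ that $\theta\circ u_j$ carries to Lebesgue measure. It is weak\* compact, and it is nonempty by surjectivity. Since $\Lambda$ preserves Lebesgue measure, (4.8) gives $P_{j+1}\subset P_j$. Take any $\mu\in\bigcap_jP_j$. □

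**THEOREM 4.1.** *The set $Z$ is the set of minimisers of a coercive $C^\infty$ invex function on $\mathbb R^3$.*

**PROOF:** By the disc theorem [6, Chapter 8, Theorem 3.1], any ball in a connected open subset of $\mathbb R^3$ is carried onto any other by a diffeomorphism with compact support in that subset. Starting with a dilation $\Theta_0$, we can therefore choose diffeomorphisms $\Theta_j$ of $\mathbb R^3$ such that

$$\Theta_j(D_j)=\{x:|x|\le2^{-j}\},\qquad \Theta_{j+1}=\Theta_j\ \text{ outside }\operatorname{int}D_j.$$

The function $\varphi=\lim_j|\Theta_j|$ equals $|\Theta_j|$ outside $D_j$ and is at most $2^{-j}$ on $D_j$. So it is continuous and coercive, it vanishes exactly on $Z$, and outside $Z$ it is smooth with nonzero gradient.

Let $\gamma(\xi)=\xi e^{-1/\xi}$ for $\xi>0$, and $\gamma(\xi)=0$ otherwise. Each function $\gamma(\varphi-2^{-j})$ is smooth on $\mathbb R^3$. If the numbers $\varepsilon_j>0$ decrease fast enough, the series

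$$h=\sum_{j\ge0}\varepsilon_j\,\gamma(\varphi-2^{-j})$$

converges locally uniformly with all its derivatives. Its sum is nonnegative and coercive, with zero set $Z$. Outside $Z$, $\nabla h$ is a positive multiple of $\nabla\varphi$. Hence every stationary point of $h$ is a global minimiser. □

Adding the squares of further variables gives such a function on $\mathbb R^n$, with set of minimisers $Z\times\{0\}$, for every $n\ge3$.

## 5. WEAK MINIMA

We first prove the main result for an arbitrary admissible set of weights.

**THEOREM 5.1.** *Let (VP) be a regular pre-invex problem and let $B$ be admissible. Then $\mu(r(S(B)))=0$ for every continuous map $r:S(B)\to Z$.*

**PROOF:** Write $S=S(B)$. By Tietze's theorem, $u_0\circ r$ extends to a continuous function $v:C\to\mathbb C$. We claim that $S$ has an open neighbourhood $U$ in $C$ on which $v\ne1$ and such that

$$|v|<1/2\ \text{ on every segment in }U\text{ that contains a zero of }v. \tag{5.1}$$

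By (4.6), $v\ne1$ near $S$. If (5.1) failed for arbitrarily small neighbourhoods, there would be segments $[x_i,y_i]\subset C$ within $1/i$ of $S$, with $v(x_i)=0$ and $|v(y_i)|\ge1/2$. A subsequence would converge to a segment in $S$, whose image under $r$ would contradict (4.7). This proves the claim. Fix $U$, and fix $O$ as in (3.1).

For $j\ge1$, let $N_j=\{u\in\mathbb C:(T^j)'(u)\ne0\}$. Then $T^j:N_j\to\mathbb C$ is a local homeomorphism. The map $\sigma_j=u_j\circ r$ satisfies $T^j\circ\sigma_j=v$ on $S$. Its values lie in $N_j$: this is clear where $v\notin\{0,1\}$, and where $v=0$ we have $\sigma_j=0$ by (4.6) and Proposition 4.1(2). Thus $\sigma_j$ is a lift over $S$.

We check the hypothesis of Theorem 3.1. Let $[s,x]\subset U$ with $s\in S$.

- If $v$ has no zero on $[s,x]$, its values there lie in $\mathbb C\setminus\{0,1\}$. Since $T^j$ is a covering over this set, the required lift exists.
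- If $v$ has a zero on $[s,x]$, then $|v|<1/2$ there by (5.1). Hence $r(s)\in E$, and $\tau^j\circ v$ is a lift with the value $\sigma_j(s)$ at $s$.

We obtain continuous maps $\hat\sigma_j:O\to N_j$ satisfying (3.2), all defined on the same set $O$.

Cover the compact set $\{g=0\}$ by finitely many convex sets $V_1,\dots,V_m\subset O$, on each of which $(k^*,x)\mapsto\theta(v(x))$ has oscillation less than $1$. These sets do not depend on $j$. Each $I_{ij}=\theta(\hat\sigma_j(V_i))$ is an interval, and (3.2) and (4.8) show that $\Lambda^j(I_{ij})\ne[0,1]$. Now $\Lambda^j$ maps every closed dyadic interval of length $2^{-j}$ onto $[0,1]$. So $I_{ij}$ contains no such interval, and its length is at most $2^{1-j}$.

By (3.2), the map $\theta\circ u_j$ sends the compact set $r(S)$ into $I_{1j}\cup\dots\cup I_{mj}$. Proposition 4.2 now gives

$$\mu(r(S))\le m\,2^{1-j}. \tag{5.2}$$

Letting $j\to\infty$ proves the theorem. □

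**COROLLARY 5.1.** *Let $W\ne\emptyset$ be the set of weak minima of a regular pre-invex problem. Assume one of the following:*

1. *$W$ is compact and $k^*f$ attains its minimum over $\Omega$ for every $k^*\in K^+$;*
2. *$W$ is compact and $Y=\mathbb R$;*
3. *$W$ is bounded and $\dim X<\infty$;*
4. *$\Omega$ is compact.*

*Then every continuous image of $W$ in $Z$ has $\mu$-measure zero. In particular, $Z$ is not a continuous image of $W$. Nor is it the union of countably many such images, even if they come from different problems in different spaces.*

**PROOF:** Fix $e\in\operatorname{int}K$. The set $B=\{k^*\in K^+:\langle e,k^*\rangle=1\}$ is convex, and it is weak\* compact by the Alaoglu–Bourbaki theorem. Clearly $S(B)\subset W$. By (2.1), $f(\Omega)+K$ is convex. Separating it from $f(\bar x)-\operatorname{int}K$, for $\bar x\in W$, gives the reverse inclusion, as in [3, Section 3].

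The set $B$ is admissible by definition in cases (1) and (2), by Lemma 2.2 in case (3), and by Lemma 2.1 in case (4). Now apply Theorem 5.1. □

Theorem 4.1 and Corollary 5.1 answer the question of the introduction. The last assertion of the corollary also rules out reformulations with finitely many integer variables, provided that fixing those variables always leaves a problem of the stated kind.

## 6. STRONG AND PROPER MINIMA

Other choices of weights give the corresponding results for two more of the solution concepts in [3].

**THEOREM 6.1.** *Let (VP) be a regular pre-invex problem with $K^{s+}\ne\emptyset$. If its set of strong minima is nonempty and compact, then every continuous image of this set in $Z$ has $\mu$-measure zero.*

**PROOF:** Let $k^*\in K^{s+}$ and let $\bar x$ be a strong minimum. Every strong minimum belongs to $S(k^*)$. Conversely, if $x\in S(k^*)$, then $k^*$ vanishes on $f(x)-f(\bar x)\in K$. So $f(x)=f(\bar x)$, and $x$ is a strong minimum. Theorem 5.1 applies with $B=\{k^*\}$. □

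The next result does not require the solution set to be closed.

**THEOREM 6.2.** *Let (VP) be a regular pre-invex problem with $X$ and $Y$ finite dimensional and $K$ pointed. If its set of proper minima is bounded, then every continuous image of this set in $Z$ has $\mu$-measure zero.*

**PROOF:** In this setting the set of proper minima is $S(K^{s+})$ [3, Lemma 2.3 and Proposition 6.3]. The cone $K^{s+}=\operatorname{int}K^+$ is a countable union of compact convex sets $B_i$. By Lemma 2.2, either $S(B_i)$ is empty or $B_i$ is admissible. Apply Theorem 5.1 to each nonempty $S(B_i)$. □

We make no assertion about the set of all minima (efficient solutions), which need not be of the form $S(B)$.

## 7. EXAMPLES

The first three examples show that none of regularity, convexity of $\Omega$ and compactness of the solution set can be omitted, even for one objective.

We use the following observation. Suppose that $h\ge0$ on a convex set, and that for each $x$ there is a point $s$ of that set with

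$$h(x+\lambda(s-x))\le(1-\lambda)h(x),\qquad0\le\lambda\le1. \tag{7.1}$$

Then $h$ is pre-invex. One takes $\eta(y,x)=(1-h(y)/h(x))(s-x)$ if $h(y)<h(x)$, and $\eta(y,x)=0$ otherwise.

**EXAMPLE 7.1:** The Lipschitz function $h=\operatorname{dist}(\cdot,Z)$ on $\mathbb R^3$ satisfies (7.1) with $s$ a nearest point of $Z$. Its set of minimisers is $Z$. So regularity is needed.

**EXAMPLE 7.2:** If nonconvex feasible sets are allowed, then $\Omega=Z$, $f=0$ and $\eta=0$ satisfy (2.1), and the solution set is $Z$.

**EXAMPLE 7.3:** Let $\Gamma\subset[0,1]$ be the Cantor set. Put $\chi(x)=(x-a)^2(b-x)^2$ on each bounded complementary interval $(a,b)$, and $\chi=0$ elsewhere. Using a monotone factor as in [13, Figure 1], define the $C^1$ function $h(x,t)=e^t\chi(x)$, and let $\Omega=[0,1]\times\mathbb R$. If $s$ is a point of $\Gamma$ nearest to $x$, then

$$h(x+\lambda(s-x),t-2\lambda)\le e^{-2\lambda}(1+\lambda)^2(1-\lambda)^2h(x,t)\le(1-\lambda)h(x,t).$$

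This is therefore a regular pre-invex problem. Its solution set $\Gamma\times\mathbb R$ maps continuously onto every nonempty compact metric space, and in particular onto $Z$.

The last example shows that the failure of path connectedness in (4.7) does not by itself account for Theorem 5.1.

**EXAMPLE 7.4:** Choose slabs (4.3) with intersection $E$, given by compactly supported smooth functions $\alpha_j,\beta_j$, $j\ge1$. Put

$$\psi(z,t)=\sum_{j\ge1}\varepsilon_j\max\{0,\ t-\beta_j(z),\ \alpha_j(z)-t\}.$$

For small enough $\varepsilon_j>0$, the series converges and its $j$th term becomes convex when $2^{-j}|z|^2$ is added. So $|z|^2+\psi$ is convex. Take

$$\Omega=\Delta\times\mathbb R,\qquad K=\{(y_0,y)\in\mathbb R\times\mathbb C:y_0\ge|y|\},\qquad f(z,t)=(|z|^2+\psi(z,t),\,-z).$$

Then $f$ is continuous and $K$-convex, and the problem is regular pre-invex. For $|b|\le1$, the weight $(1,b)$ gives the scalarisation $|z-b/2|^2+\psi-|b|^2/4$, whose minimisers are the points of $E$ over $b/2$. Hence the set of weak minima is $E$, which is compact and not path connected.

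## REFERENCES

[1] N. Boumal, C. Criscitiello and Q. Rebjock, 'Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares', arXiv:2604.07972 (2026).

[2] F.H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).

[3] L. Coladas, Z. Li and S. Wang, 'Optimality conditions for multiobjective and nonsmooth minimisation in abstract spaces', *Bull. Austral. Math. Soc.* **50** (1994), 205–218.

[4] M.K. Fort, Jr., 'Images of plane continua', *Amer. J. Math.* **81** (1959), 541–546.

[5] L. Grüne, E.D. Sontag and F.R. Wirth, 'Asymptotic stability equals exponential stability, and ISS equals finite energy gain — if you twist your eyes', *Systems Control Lett.* **38** (1999), 127–134.

[6] M.W. Hirsch, *Differential topology* (Springer-Verlag, New York, 1976).

[7] J. Krasinkiewicz, 'Continuous images of continua and 1-movability', *Fund. Math.* **98** (1978), 141–164.

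[8] D.T. Luc, *Theory of vector optimization* (Springer-Verlag, Berlin, 1989).

[9] M. Lyubich and Y. Minsky, 'Laminations in holomorphic dynamics', *J. Differential Geom.* **47** (1997), 17–94.

[10] J. Merker and E. Porten, 'A Morse-theoretical proof of the Hartogs extension theorem', *J. Geom. Anal.* **17** (2007), 513–546.

[11] S.R. Mohan and S.K. Neogy, 'On invex sets and preinvex functions', *J. Math. Anal. Appl.* **189** (1995), 901–908.

[12] R. Pini, 'Invexity and generalized convexity', *Optimization* **22** (1991), 513–525.

[13] V. Thoma, Z. Shen and N. He, 'On the connectedness of sublevel sets in invex optimization', arXiv:2604.12045 (2026).

[14] T. Weir and V. Jeyakumar, 'A class of nonconvex functions and mathematical programming', *Bull. Austral. Math. Soc.* **38** (1988), 177–189.
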